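# One Non-Monotonic Variable Is Enough: The Limits of More-or-Less CP-Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

More-or-less CP-nets extend efficient dominance testing from binary variables to variables with monotonic preferences and a single break point. Their inventors called for efficient hybrid methods that also admit other kinds of variables. In this paper, we show that a single other variable can destroy tractability. Dominance testing is NP-complete for polytree CP-nets with complete tables and at most six parents per node, even when all variables but one are binary and the remaining one has three values and single-peaked preferences. It is also NP-complete for trees with one single-peaked variable of unbounded domain size. We then give complementary algorithms for any fixed number of non-monotonic variables. Dominance testing is polynomial on polytrees of bounded indegree if these variables have boundedly many children, and on trees if they have bounded domains.

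## 1 Introduction

Most of our preferences about quantities point in one direction: a lower price, a shorter commute, an earlier meeting. A few do not. Someone who normally wants to meet as early as possible may prefer noon on days when lunch is provided. A realistic preference model may therefore contain many attributes of the first kind and a handful of the second.

CP-nets [2] represent such conditional preferences by a directed graph with a table at each node. Their difficult inference task is *dominance testing*, which asks whether the tables imply that one outcome is better than another. For binary variables, this task is polynomial on trees and on polytrees of bounded indegree [2, 3].

Yaman and desJardins [13] introduced *more-or-less CP-nets*, which allow large domains as long as every variable is *monotonic*. They argued that dominance testing then stays in the same complexity class as for binary nets of similar structure. They also proposed three extensions: preferences with a peak, variables with more than one break point, and efficient hybrid inference for nets that mix different kinds of variables.

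One might expect a few small non-monotonic variables to add little to the cost of inference. In this paper, we show that this is false unless P = NP. The variable in Figure 1 has three values, and only one row of its table is not monotone. Yet *one* such variable, in an otherwise binary polytree of indegree at most six, makes dominance testing NP-complete (Theorem 1). Neither the number of non-monotonic variables nor the domain size can be lowered, unless P = NP.

| Condition | Ranking of $X$ |
|---|---|
| $P=0,\ Q=0$ | $0\succ1\succ2$ |
| $P=0,\ Q=1$ | $1\succ0\succ2$ |
| $P=1$, either value of $Q$ | $2\succ1\succ0$ |

Figure 1: A meeting can be in the morning (0), at noon (1) or in the afternoon (2). Later is better after a night flight ($P=1$). Otherwise earlier is better, except that noon comes first when lunch is provided ($Q=1$).

We also show which structural restrictions restore tractability. Figure 2 summarizes the results.

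| The non-monotonic variables have | Trees | Polytrees of indegree at most $q$ |
|---|---|---|
| at most $c$ children each | P (Theorem 3) | P (Theorem 3) |
| at most $d$ values each | P (Corollary 1) | NP-complete (Theorem 1) |
| no restriction | NP-complete (Theorem 2) | NP-complete |

Figure 2: Dominance testing with at most $k$ non-monotonic variables, for any fixed $k\ge1$, $c$, $d\ge3$ and $q\ge6$.

We first review the necessary background and define hybrid CP-nets. Next we prove the main lower bound, and then turn to trees and to the tractable cases. We close with related work and open questions.

## 2 Background on CP-Nets

A CP-net is a directed acyclic graph whose nodes are variables with finite domains. For every assignment to the parents of a variable $V$, the table of $V$ gives a strict total order, or *ranking*, of the values of $V$. Throughout, tables are complete and are written out explicitly. The net is a *polytree* if its underlying undirected graph has no cycle. It is a *tree* if, in addition, each variable has at most one parent.

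An *outcome* assigns a value to every variable. A *flip* changes the value of one variable. It is *improving* if the new value is ranked above the old one, given the current values of the parents. An outcome $p$ dominates a different outcome $o$ iff a sequence of improving flips leads from $o$ to $p$ [2]. Given such a query, we call $o(V)$ the *start value* and $p(V)$ the *goal value* of $V$. We call an improving sequence from $o$ to $p$ a *solution*.

**Definition 1 (Monotonic Variable [13])** *A variable is monotonic if its domain can be linearly ordered and split into a lower and an upper interval, called its categories, so that:*

- *each ranking in its table is this order or its reverse, and*
- *the tables of its children depend on it only through its category.*

Every binary variable is monotonic. A more-or-less CP-net is one in which all variables are monotonic.

**Definition 2 (History and Support)** *A history of $V$ is a sequence of values from $o(V)$ to $p(V)$ in which consecutive values differ. It is supported by given histories of the parents of $V$ if the flips of all these histories can be interleaved so that every flip of $V$ is improving.*

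In a polytree, histories can be checked one variable at a time. This principle is familiar from planning [3, 10], and we include a proof for completeness.

The *family* of $V$ consists of $V$ and its parents. The *family graph* is the bipartite graph that joins each family to its members. Contracting the edge between each variable and its own family gives the underlying graph of the net. Hence the family graph of a polytree is a forest.

**Lemma 1** *A query on a polytree has a solution iff every variable can be given a history that is supported by the histories given to its parents.*

Proof: A solution provides such histories. For the converse, traverse the family graph so as to list the families in an order in which each shares at most one variable with the union of the earlier ones. Each family has an interleaving that witnesses support. Merge these interleavings one at a time. At each step, the two sequences have in common only the flips of at most one variable, and they order those flips in the same way. They therefore have a common extension. The final sequence restricts to the chosen interleaving on every family, so all its flips are improving. ∎

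## 3 Hybrid CP-Nets

Consider again the variable $X$ in Figure 1. It has three different rankings, so it is not monotonic under any order of its domain. It is, however, *single-peaked*: along the order $0<1<2$, each ranking gets worse as we move away from its best value in either direction. Its children can distinguish at most three values, so it has at most two break points.

**Definition 3 (Hybrid CP-net)** *An exception is a variable that is not monotonic. A $k$-hybrid CP-net is a CP-net with at most $k$ exceptions.*

The 0-hybrid nets are exactly the more-or-less CP-nets. We call a flip *visible* if it is a flip of an exception or changes the category of a monotonic variable.

**Lemma 2** *In a $k$-hybrid polytree with $n$ variables and largest domain size $M$, every improving sequence contains at most $nM^k$ visible flips and at most $nM^{k+1}$ flips of each variable. For fixed $k$, dominance testing in these nets is therefore in NP.*

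Proof: Let $a(V)$ count the ancestors of $V$, including $V$ itself, and let $e(V)$ count the exceptions among them. We show by induction that $V$ has at most $a(V)M^{e(V)}$ visible flips.

The visible flips of the parents divide the sequence into stretches in which the ranking of $V$ is constant. Different parents have disjoint sets of ancestors. The number of stretches is thus at most
$$1+\sum_{U\text{ parent of }V}a(U)M^{e(U)}\le a(V)M^{e'},$$
where $e'$ counts the exceptions among the proper ancestors of $V$. In one stretch $V$ flips fewer than $M$ times, and if it is monotonic, it changes category at most once. Both bounds follow. ∎

## 4 Reasoning with Hybrid CP-Nets

The children of a monotonic variable learn only one thing from its history, namely how often it changes category. We will see that the history of $X$ can instead encode an arbitrary set of marks on a ruler, and that binary children can measure the distances between those marks.

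We start with two standard chains that bound numbers of flips [6, 7]. All their variables have domain $\{0,1\}$ and start value 0. A variable with index $i$ has goal value $i\bmod2$, and its *standard history* is the one with exactly $i$ flips.

**Definition 4 (Clock and Meter)** *A clock with budget $b\ge1$ is the last variable of a chain $T_1\to\cdots\to T_b$, in which $T_1$ prefers 1 and every other variable prefers to differ from its parent.*

*A meter with demand $a\ge1$ on a binary variable $Y$ is a chain $Y=U_a\to U_{a-1}\to\cdots\to U_1$, in which every variable after $Y$ prefers to agree with its parent.*

**Lemma 3** *In any solution, a clock with budget $b$ flips at most $b$ times, and a variable $Y$ with a meter of demand $a$ flips at least $a$ times. If all chain variables are given their standard histories, then the history of each one other than $Y$ is supported.*

Proof: The root $T_1$ can flip once. Each later $T_i$ can flip at most once in each stretch in which its parent is constant, and it can flip in every such stretch. This proves the claims about clocks.

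For $i<a$, the variable $U_i$ starts at its preferred value. It can copy any initial part of the history of $U_{i+1}$, and it cannot flip more often than $U_{i+1}$. The goal values give their numbers of flips different parities, so $U_i$ flips strictly less often than $U_{i+1}$. Since $U_1$ flips at least once, $U_a$ flips at least $a$ times. ∎

Now fix integers $L,r\ge1$. Let $X$ have the table in Figure 1, with start and goal value 2. Let $P$ be a clock with budget $2L-1$, and let $Q$ be a clock with budget $2r$.

**Definition 5 (Full History)** *A history of $X$ is full if it has the form*
$$2\,(1\,0)^{1+w_1}\,1\ \ 2\,(1\,0)^{1+w_2}\,1\ \ 2\ \cdots\ 2\,(1\,0)^{1+w_L}\,1\ \ 2,$$
*where exponents denote repetition, $w_i\ge0$ and $w_1+\cdots+w_L=r$. Gap $i$ is the part from the $i$th occurrence of 2 to the next one. It is marked if $w_i\ge1$.*

**Example 1** *For $L=3$ and $r=1$, the history $2\,101\,2\,10101\,2\,101\,2$ is full, and only its second gap is marked.*

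A full history has $4L+2r$ flips and at most $r$ marked gaps.

**Lemma 4** *In any solution $X$ flips at most $4L+2r$ times, and equality implies that its history is full. Every full history is supported by the standard histories of $P$ and $Q$.*

Proof: The flips of $P$ divide a solution into at most $2L$ phases. In a phase with $P=1$, the variable $X$ flips at most twice, and it does so only by passing through $0,1,2$.

Consider a phase with $P=0$ that contains $j$ flips of $Q$. The value 2 is worst throughout this phase, so $X$ can leave it once and cannot enter it. In each of the $j+1$ intervals in which $Q$ is constant, $X$ flips at most once between 0 and 1. Thus $X$ flips at most $j+2$ times in the phase. Summing over all phases gives the bound $4L+2r$.

Suppose that equality holds. Then there are $2L$ phases, each phase attains its bound, and all $2r$ flips of $Q$ occur while $P=0$. Every phase with $P=1$ passes through $0,1,2$. Hence every phase with $P=0$ starts at 2 and ends at 0, and each of its intervals contains a flip between 0 and 1.

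The flip in the last interval leads to 0, so $Q=0$ at the end of each such phase. Since $Q$ starts at 0 and does not flip while $P=1$, we also have $Q=0$ at the beginning of each such phase. The first flip between 0 and 1 therefore leads to 0. So the $i$th phase with $P=0$ has the form $2(1\,0)^{1+w_i}$ and contains $2w_i$ flips of $Q$. The history is full.

Conversely, we can produce gap $i$ of a full history as follows. With $P=Q=0$, move $X$ through $2,1,0$. Then, $w_i$ times, raise $Q$, move $X$ to 1, lower $Q$ and move $X$ to 0. Finally raise $P$ and move $X$ through 1 to 2. Lower $P$ between gaps. This uses both budgets exactly. ∎

We next build a child of $X$ that inspects the marks. Its other parents are five clocks $A,B,C,D,E$, whose joint value we write as a bit string $z$. A *state* is a pair $(x,z)$, where $x$ is a value of $X$. Two states are *adjacent* if they differ in exactly one of the six coordinates, and by exactly 1. The *track* is the set of fifteen states in Figure 3.

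| | $z=ABCDE$ | Values of $x$, in order along the track | Clock flipped to reach the next row |
|---|---|---|---|
| $z_0$ | 00000 | 2, 1 | $A$ |
| $z_1$ | 10000 | 1, 0 | $C$ |
| $z_2$ | 10100 | 0 | $D$ |
| $z_3$ | 10110 | 0, 1 | $E$ |
| $z_4$ | 10111 | 1 | $B$ |
| $z_5$ | 11111 | 1, 0 | $C$ |
| $z_6$ | 11011 | 0 | $A$ |
| $z_7$ | 01011 | 0, 1 | $B$ |
| $z_8$ | 00011 | 1, 2 | |

Figure 3: The track.

Read row by row, these states form a path, and there are no other adjacencies among them. To see this, note that consecutive rows share exactly one value of $x$. The only nonconsecutive rows whose numbers of ones differ by 1 are $(z_1,z_8)$, $(z_2,z_7)$, $(z_3,z_6)$, $(z_3,z_8)$ and $(z_4,z_7)$. Each of these pairs differs in at least three bits.

The only states of the track with $x=2$ are its *left end* $(2,z_0)$ and its *right end* $(2,z_8)$. Going directly from one end to the other takes $X$ through $2,1,0,1,0,1,2$. It flips each of $A,B,C$ twice and each of $D,E$ once.

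**Definition 6 (Probe)** *Let $t\in\{1,2\}$ and let $\alpha,\beta\ge0$ be integers with $\alpha+\beta+t=L$, where $\beta\ge1$ if $t=2$. A $(t,\alpha,\beta)$-probe is a binary variable $Y$ whose parents are $X$ and five new clocks $A,B,C,D,E$, with respective budgets*
$$2(\alpha+t),\qquad 2(\beta+t),\qquad 2t,\qquad t,\qquad t.$$
*Writing $|z|$ for the number of ones in $z$, the preferred value of $Y$ is*
$$f(x,z)=\begin{cases}(x+|z|)\bmod 2&\text{if }(x,z)\text{ is on the track},\\ (x+|z|+1)\bmod 2&\text{otherwise.}\end{cases}$$
*The variable $Y$ carries a meter whose demand is $4L+2r$ plus the sum of the five budgets.*

*A full history passes a probe with $t=1$ if gap $\alpha+1$ is marked. It passes a probe with $t=2$ if gaps $i$ and $i+\beta+1$ are both marked for some $i$.*

**Lemma 5** *(a) In any solution for a net that contains a probe, the history of $X$ is full and passes the probe.*

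*(b) A full history that passes the probe, together with the standard histories of the five clocks, supports the standard history of $Y$.*

Proof: (a) The initial state is the left end, where $f=0$. So $Y$ starts at its preferred value, and it flips no more often than $f$ changes. By Lemmas 3 and 4, the total number of flips of the parents of $Y$ is at most the demand on $Y$. Hence $X$ flips exactly $4L+2r$ times, and *every* flip of a parent changes $f$.

By Lemma 4, the history of $X$ is full. In particular, every flip of a parent leads to an adjacent state and changes the parity of $x+|z|$. A flip that left the track would therefore leave $f$ unchanged. So the state walks along the track throughout the solution.

Whenever $X=2$, the state is at an end of the track. This gives three kinds of gaps:

- A *left gap* starts and finishes at the left end. Since $X$ reaches 0, the gap contains at least two flips of $A$.
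- A *right gap* starts and finishes at the right end. It contains at least two flips of $B$.
- A *crossing* starts and finishes at different ends, so it traverses every edge of the track. It contains at least two flips of $A$, two of $B$ and one of $D$. It is marked, because $X$ visits 0 at least twice.

We claim that there are exactly $t$ crossings. The budget of $D$ allows at most $t$. If $t=1$, the goal values of the clocks form the string $z_8$, so there is a crossing. If $t=2$, they form $z_0$, so the number of crossings is even. It cannot be zero, because $L$ left gaps would need $2L$ flips of $A$, whose budget is $2(L-\beta)<2L$.

The budgets of $A$ and $B$ now allow at most $\alpha$ left gaps and at most $\beta$ right gaps. Since $\alpha+\beta+t=L$, both bounds are attained. If $t=1$, exactly $\alpha$ gaps precede the crossing. If $t=2$, exactly $\beta$ gaps lie between the two crossings. In both cases the history passes the probe.

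(b) Start at the left end, and cross the track in the $t$ marked gaps that witness passing. In every other gap, walk from the current end to the nearest state with $x=0$ and back. Perform any additional oscillations of $X$ between 0 and 1 in row $z_1$ or $z_7$, without flipping a clock. There are $\alpha$ left gaps and $\beta$ right gaps, so all five budgets are used exactly. Every step changes $f$, and $Y$ can flip after each one. ∎

Probes can thus require a mark at a given position, or two marks at a given distance. This leads to the following problem.

**Definition 7 (Ruler Completion)** *The input consists of positive integers $L$ and $r$ in unary, a set $F\subseteq\{1,\dots,L\}$ of fixed marks, and a nonempty set $\Delta\subseteq\{2,\dots,L-1\}$ of distances. The question is whether there is a set $W$ with $F\subseteq W\subseteq\{1,\dots,L\}$ and $|W|\le r$ such that every element of $\Delta$ is a difference of two elements of $W$.*

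**Lemma 6** *Ruler Completion is NP-hard.*

Proof: We reduce from Vertex Cover, which is NP-complete [9]. Let $G$ have vertices $1,\dots,\nu$ and at least one edge, and let $\kappa$ be the permitted size of a cover, with $1\le\kappa\le\nu$. Replace each edge by $\kappa^2$ parallel copies, and number all the copies $0,\dots,m-1$. For each copy $e$, put
$$s_e=\nu\,(e+2me^2).$$
These numbers are distinct, and
$$s_e+s_{g'}=s_{e'}+s_g\quad\Longrightarrow\quad\{e,g'\}=\{e',g\}.\tag{1}$$
Indeed, a sum of two indices is less than $2m$. The equation therefore implies that the two pairs have the same sum and the same sum of squares.

Let $S=\max_e s_e$ and $H=S+\nu$. Define
$$F=\{S-s_e+u : e\text{ a copy},\ u\text{ an endpoint of }e\},\qquad \Delta=\{H+s_e: e\text{ a copy}\},$$
and put $L=2H$ and $r=|F|+\kappa$. All these numbers are polynomially bounded.

Given a cover of size at most $\kappa$, add to $F$ the mark $H+S+u$ for each vertex $u$ of the cover. If $u$ is an endpoint of $e$, this mark lies at distance $H+s_e$ from the fixed mark $S-s_e+u$. So every distance is realized.

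Conversely, let $W$ be a valid set of marks, and call the at most $\kappa$ elements of $W\setminus F$ *free*. Fixed marks are at most $H$ and distances are at least $H$. So the larger mark of any pair that realizes a distance is free. Pairs of free marks realize fewer than $\kappa^2$ distances. Hence every edge of $G$ has a copy $e$ whose distance is realized by a fixed mark and a free mark $w$. We say that $w$ *serves* $e$. In that case
$$w=H+S+u+s_e-s_g$$
for some copy $g$ and some endpoint $u$ of $g$.

The vertex $u$ is determined by $w$, because $s_e$ and $s_g$ are multiples of $\nu$. Suppose that $w$ also serves a copy $e'\ne e$, with $g'$ in place of $g$. Then $s_e-s_g=s_{e'}-s_{g'}$, and (1) gives $e=g$ and $e'=g'$. So $u$ is an endpoint of both $e$ and $e'$.

Thus, whether a free mark serves one copy or several, the copies that it serves have a common endpoint. Choosing such an endpoint for each free mark that serves a copy gives a vertex cover of size at most $\kappa$. ∎

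**Theorem 1** *Dominance testing is NP-complete for polytree CP-nets with complete tables and indegree at most six in which all variables but one are binary, and the remaining variable has the three-valued, single-peaked table of Figure 1.*

Proof: Membership in NP follows from Lemma 2. Given an instance of Ruler Completion, build $X$ with its clocks $P$ and $Q$. Add a $(1,\,j-1,\,L-j)$-probe for each $j\in F$, and a $(2,\,L-\delta-1,\,\delta-1)$-probe for each $\delta\in\Delta$. Each probe has its own clocks and its own meter, so the net is a polytree. It has indegree six and can be built in polynomial time.

Suppose that the query has a solution. By Lemma 5(a), the history of $X$ is full and passes every probe. Its marked gaps form a set of at most $r$ positions that contains $F$ and realizes every distance in $\Delta$.

Conversely, let $W$ be a valid set of marks. Since $|W|\le r$, some full history marks every gap in $W$, and this history passes every probe. Give it to $X$, and give every other variable its standard history. All histories are supported, by Lemmas 3, 4 and 5(b). Lemma 1 now provides a solution. ∎

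## 5 Simpler Structures

The exception in Theorem 1 has many children, and these children have other parents. We now remove each of these features in turn.

In a tree, one exception still causes hardness if its domain is large. Yaman and desJardins [13, Section 5] handle a preference for meeting near noon by replacing the meeting time with its distance from noon. This relies on treating equally distant times alike. Our example has the same preference, but a parent breaks the ties and the children can tell the two sides of noon apart.

**Theorem 2** *Dominance testing is NP-complete for tree CP-nets with complete tables in which all variables but one are binary, and the remaining variable is single-peaked with a domain of unbounded size.*

Proof: Membership in NP follows from Lemma 2. Take a Vertex Cover instance with vertices $1,\dots,\nu$ and $1\le\kappa\le\nu$. Let $X$ have domain $\{-\nu,\dots,\nu\}$, start value $-\nu$ and goal value 0. Its only parent is a clock $P$ with budget $2\kappa$. The variable $X$ always prefers a smaller absolute value. For $u>0$, it prefers $u$ to $-u$ when $P=0$, and $-u$ to $u$ when $P=1$. Both rankings are single-peaked.

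For each edge $\{u,v\}$, add a binary child of $X$ that prefers 1 exactly when $X\in\{u,v\}$. Give this child a meter with demand 6. The resulting net is a tree.

In a solution, the child for $\{u,v\}$ flips at least six times, so $X$ enters $\{u,v\}$ at least three times. Hence the positive values that occur at least twice in the history of $X$ form a vertex cover. Since $|X|$ never increases, $X$ can return to $u$ only by moving to $-u$ with $P=1$ and back with $P=0$. So $P$ falls from 1 to 0 while $|X|=u$. As $P$ falls at most $\kappa$ times, the cover has at most $\kappa$ vertices.

Conversely, take a cover and enlarge it to exactly $\kappa$ vertices. With $P=0$, move $X$ through
$$-\nu,\ \nu,\ -(\nu-1),\ \nu-1,\ \dots,\ -1,\ 1,\ 0.$$
On first reaching a vertex $u$ of the cover, raise $P$, move to $-u$, lower $P$ and return to $u$. This history uses the budget of $P$ exactly. It enters and leaves each edge $\{u,v\}$ at least three times, so it supports six flips of each child. Lemmas 3 and 1 give a solution. ∎

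If the exceptions have few children, efficient hybrid inference is possible whatever the domain sizes.

**Theorem 3** *For fixed $k$, $c$ and $q$, dominance testing takes polynomial time on $k$-hybrid polytrees of indegree at most $q$ in which every exception has at most $c$ children.*

Proof: Link two families if they share an exception, and call the resulting connected classes of families *blocks*. A block contains at most $\max\{1,k(c+1)\}$ families, so it has a bounded number of member variables. Each exception is a member of exactly one block. In the family graph, contract each block together with its exceptions to a single node. Since we contract connected subgraphs, the result is a forest whose nodes are the blocks and the monotonic variables.

For each monotonic variable $V$, introduce an unknown $n_V\in\{0,\dots,nM^k\}$, with $n$ and $M$ as in Lemma 2. It stands for the number of category changes of $V$. Each block constrains the unknowns of its members, and we compute this constraint by a graph search.

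A search node holds a value for each member of the block and a counter for each monotonic member. A move flips one member, and increments its counter, if it has one, when the category changes. Counters may not exceed $nM^k$. The flip must be improving if the member's own family belongs to the block, and is unrestricted otherwise. The block *allows* a vector of counts if the search can go from the start values with zero counters to the goal values with those counts. There are polynomially many search nodes.

By Lemma 2, a solution gives counts that every block allows. Conversely, suppose that every block allows some common assignment to the unknowns, and choose a witnessing search path for each block. Give each variable $V$ its history on the path for the block that contains its family. An exceptional parent of $V$ receives its history from the same path. A monotonic parent may receive a different history, but with the same start value and the same number of category changes, and hence the same sequence of categories. So the history of $V$ is supported, and Lemma 1 gives a solution.

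It remains to solve a system of explicitly listed constraints that is arranged in a forest. Root each component and work upward from the leaves, keeping for each unknown those values that extend to everything below it. This takes polynomial time. ∎

**Corollary 1** *For fixed $k$ and $d$, dominance testing takes polynomial time on $k$-hybrid trees in which every exception has at most $d$ values.*

Proof: A monotonic child $Y$ of an exception $X$ uses one ranking when $X$ lies in some set $R$ of values, and the reverse ranking otherwise. For each set $R$ that occurs, insert a new binary variable $I_R$ between $X$ and all monotonic children with that set. The variable $I_R$ prefers 1 exactly when $X\in R$. Its start and goal values indicate whether $o(X)\in R$ and $p(X)\in R$. Its children consult it in place of the condition $X\in R$.

A solution for the old net gives one for the new net: flip $I_R$ immediately after $X$ enters or leaves $R$. Conversely, $I_R$ starts at its preferred value, so it flips no more often than $X$ enters or leaves $R$. The sequence of rankings that $I_R$ offers to a child is therefore a prefix of the sequence that $X$ would offer. The child's history is thus supported by that of $X$, and Lemma 1 gives a solution for the old net.

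After doing this for every exception, each exception has at most $k+2^d$ children, and Theorem 3 applies. ∎

The case $k=0$ of Theorem 3 covers all more-or-less polytrees of bounded indegree. It follows that, unless P = NP, no polynomial-time re-encoding can turn the queries of Theorem 1 or Theorem 2 into equivalent queries on such nets. This holds even if the re-encoding adds variables and depends on the query.

## 6 Related Work

Boutilier *et al.* [2] showed that dominance testing for binary trees takes quadratic time, and Bigot *et al.* [1] reduced this to linear time. The polynomial algorithm for binary polytrees of bounded indegree comes from the planning work of Brafman and Domshlak [3]. Katz and Domshlak [10] used tree-structured constraint problems for cost-optimal planning on binary polytrees. Theorem 3 adapts these ideas, together with the observation of Yaman and desJardins [13] that a monotonic variable behaves much like a binary one.

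Earlier hardness results for CP-nets use richer graphs or weaker requirements on tables. Dominance testing is PSPACE-complete when cycles are allowed [8]. It is NP-complete for binary nets with at most one directed path between any two nodes [2], and Lukasiewicz and Malizia [12] obtained hardness for such nets with indegree three. These nets may contain undirected cycles. Lukasiewicz and Malizia also list the complexity of the non-binary case as open.

The closest results are due to Giménez and Jonsson. They proved NP-completeness for binary polytree CP-nets with partially specified tables, using a node of unbounded indegree [6]. They also proved NP-hardness for planning on chains, using an unbounded number of five-valued variables whose transitions need not come from rankings [7]. Our clocks and meters follow their constructions, as does the idea of forcing every flip by making supply equal demand. Theorem 1 differs in having complete tables, bounded indegree and only one non-binary variable. Since flips are unary planning operators, it also shows that the tractable planning class of [3] becomes NP-hard when one three-valued variable is admitted.

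Three further ingredients have earlier sources. The strings in Figure 3 form an induced path in the hypercube, an object studied by Kautz [11]. The use of squares to obtain property (1) goes back to Erdős and Turán [5]. Ruler Completion is a relative of the partial digest problem with missing distances, which Cieliebak *et al.* [4] proved NP-hard. We gave a separate reduction because our construction needs numbers in unary.

## 7 Conclusions and Future Work

We have shown that the tractability of more-or-less CP-nets does not survive a single exception, unless P = NP. On polytrees of indegree six, one three-valued variable with a peak and a second break point makes dominance testing NP-complete. On trees, one single-peaked variable with a large domain does the same. A fixed number of exceptions can be handled efficiently on polytrees of bounded indegree when they have few children, and on trees when they have small domains.

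We have not determined the smallest indegree at which one exception with a bounded domain causes hardness. The problem is polynomial for indegree one and NP-complete for indegree six, and our results leave the values from two to five open. In addition, the exponents of our algorithms depend on the fixed bounds. It would be useful to know how much of this dependence can be removed.
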